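# Rank Aggregation at Every Margin: Beyond the Borda Count

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxed forms of the Condorcet and independence axioms constrain a consensus ranking only on pairs decided by a majority of at least $1-\delta$. Among positional scoring rules on $n$ alternatives, the Borda count is known to satisfy them over the widest range, $\delta<1/n$. We extend this to all rules and all $\delta$ by counting the pairs on which an axiom fails. For $\delta\ge1/n$, every Pareto-efficient rule violates each axiom on $\Omega(\delta^2n^2)$ pairs in the worst case. We give one polynomial-time rule with no violation for $\delta<1/n$ and $O(\delta^2n^2)$ violations for all larger $\delta$ simultaneously. The Borda count and Kemeny's rule can overrule $\Omega(\delta n^2)$ such majorities, so neither is optimal in this stronger sense.

## 1. Introduction

We consider the task of turning a distribution over rankings of $n$ alternatives into one consensus ranking, and ask how many large majorities the consensus must overrule. Several communities have treated parts of this question.

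In Machine Learning, Prasad, Pareek & Ravikumar (2015) introduced the $\epsilon$-Strong Condorcet and $\epsilon$-IIA axioms, which concern only pairs with a majority of at least $1/2+\epsilon$. Their main theorem (Theorem 4) says that no positional rule satisfies these axioms for a smaller $\epsilon$ than the Borda count, which needs $\epsilon>1/2-1/n$. It does not cover other rules. For fixed $\epsilon<1/2$, it also gives no guarantee once $n$ is large.

In Social Choice Theory, it is classical that majorities above $1-1/n$ cannot cycle and that this quota is sharp (Ferejohn & Grether, 1974; Greenberg, 1979). Baharad & Nitzan (2003) related the quota to the Borda count, and Phung & Hamel (2023) to Kemeny's rule. The prudent orders of Arrow & Raynaud (1986), and the recent rule of Sana et al. (2025), minimize the strongest overruled majority on each input. These results do not control how many majorities are overruled. Quantitative Arrow theorems (Mossel, 2009; Falik & Friedgut, 2012) instead measure the probability of failure under random votes.

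In Graph Theory, Fox, Keevash & Sudakov (2010) showed that a digraph with no cycle of length at most $r$ can be made acyclic by deleting $O(1/r^2)$ arcs per non-adjacent pair, and that blown-up cycles make this tight. For one prescribed $\delta=1/2-\epsilon$, this already gives a ranking that overrules $O(\delta^2n^2)$ majorities of size at least $1-\delta$. That ranking depends on $\delta$.

In Theoretical Computer Science, Abraham, Bartal & Neiman (2007) embedded metrics into ultrametrics using cuts that are sparse at all scales at once. We use a directed version of such cuts, together with the recursion of Fox et al.

Our first contribution is an impossibility theorem for arbitrary rules. It shows that Borda's threshold for $\epsilon$-IIA is optimal among all Pareto-efficient rules, and that $\Omega(\delta^2n^2)$ violations are unavoidable beyond it.

Our second contribution shows that the rules above miss this bound. Positional rules and Kemeny's rule can overrule $\Omega(\delta n^2)$ majorities, and prudent rules can overrule almost all pairs.

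Our third and main contribution is a single rule that keeps Borda's exact threshold and matches the lower bound, up to a constant, at every $\delta$. Its guarantee also adapts to the input: $n^2$ can be replaced by the number of pairs on which each side has at least a tenth of the votes. The main difficulty is keeping the exact threshold, and there we use the positions within the votes, not just the triangle inequality.

## 2. Problem Setup

Let $\mathcal X=[n]$ with $n\ge3$. A ranking $\sigma\in S_n$ places $x$ *above* $y$ if $\sigma(x)<\sigma(y)$. For a distribution $P$ on $S_n$, let $P_{x<y}$ be the probability of this event. A *rule* $\sigma^*$ maps each $P$ to a ranking $\sigma^*_P$.

The *dissent* from "$x$ above $y$" is $d(x,y)=P_{y<x}$, with $d(x,x)=0$. It satisfies
$$d(x,y)+d(y,x)=1\quad(x\ne y),\qquad d(x,z)\le d(x,y)+d(y,z).$$
Paths and cycles are taken in the complete digraph on $\mathcal X$, and a cycle has at least two vertices. Every vote disagrees with some arc of a cycle, so **every cycle has $d$-length at least 1**.

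Throughout, $\delta=1/2-\epsilon\in[0,1/2)$.

**Definition 1.** A *$\delta$-pair* is an ordered pair $(x,y)$ of distinct alternatives with $d(x,y)\le\delta$. A ranking *overrules* it by placing $y$ above $x$. An unordered pair is *contested* if $1/10\le d(x,y)\le9/10$. We write $\Gamma(P)$ for the number of contested pairs.

## 3. Axiomatic Analysis

We use the following axioms from Prasad et al. (2015).

- **Pareto-efficiency:** no $0$-pair is overruled.
- **Condorcet criterion:** an alternative with a strict majority against every other is ranked first.
- **$\epsilon$-Strong Condorcet:** no $\delta$-pair is overruled.
- **$\epsilon$-IIA:** if $P_{y<x}=Q_{y<x}\le\delta$, then $\sigma_P^*$ and $\sigma_Q^*$ order $x,y$ alike.

### 3.1. Counting Violations

**Definition 2.** $V_C(\sigma^*,\delta)$ is the maximum, over $P$, of the number of $\delta$-pairs overruled by $\sigma^*_P$. $V_I(\sigma^*,\delta)$ is the maximum, over $P$ and $Q$, of the number of pairs with $P_{y<x}=Q_{y<x}\le\delta$ that $\sigma^*_P$ and $\sigma^*_Q$ order differently.

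The two relaxed axioms say that $V_C=0$ and $V_I=0$. A pair counted by $V_I$ is overruled at $P$ or at $Q$, so $V_I\le2V_C$.

### 3.2. An Impossibility Theorem for Arbitrary Rules

All proofs are in the appendices.

**Theorem 1.** *Let $1/n\le\delta<1/2$.*

1. *There is a distribution under which every ranking overrules at least $\delta^2n^2/9$ of the $\delta$-pairs, and at least $\delta n/6$ of these share an alternative.*
2. *Every Pareto-efficient rule has $V_I\ge\delta^2n^2/36$.*

In particular, no Pareto-efficient rule satisfies $\epsilon$-IIA for $\epsilon\le1/2-1/n$. Some efficiency assumption is needed, since constant rules satisfy IIA. Part 1 is the familiar blown-up cycle. Part 2 combines it with a counting version of Arrow's (1951) argument that decisiveness spreads between pairs.

## 4. Positional Rules and Beyond

Table 1 summarizes this section.

| Rule | $V_C=0$ for | $V_C$ for $13/n\le\delta<1/2$ |
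|---|---|---|
| Borda count | $\delta<1/n$ | $\Theta(\delta n^2)$ |
| Any strictly decreasing positional rule | at best $\delta<1/n$ | $\Omega(\delta n^2)$ |
| Kemeny's rule | $\delta<1/n$ | $\Omega(\delta n^2)$ |
| Prudent rules | $\delta<1/n$ | $\Theta(n^2)$ |
| **Theorem 2** | $\delta<1/n$ | $\Theta(\delta^2n^2)$ |

*Table 1.* Worst-case numbers of overruled $\delta$-pairs.

### 4.1. Analysis of Classical Rules

A positional rule with scores $h$ sorts the alternatives by decreasing $\mathbb E\,h(\sigma(x))$. The Borda count has $h(i)=n-i$. Kemeny's rule minimizes the expected Kendall-Tau distance to a vote. A rule is *prudent* if the strongest majority it overrules is always as weak as possible. The following bounds hold for any tie-breaking.

**Proposition 1 (Positional rules).** *If $h$ is strictly decreasing and $\delta\ge4/n$, then $V_C$ and $V_I$ are both at least $\delta n^2/64$. The Borda count has $V_C\le8\delta n^2$.*

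**Proposition 2 (Kemeny).** *If $\delta\ge13/n$, Kemeny's rule has $V_C\ge\delta n^2/416$.*

**Proposition 3 (Prudent rules).** *If $\delta\ge1/n$, every prudent rule has $V_C\ge\binom{n-\lceil1/\delta\rceil+1}{2}$.*

### 4.2. A Possibility Theorem at Every Margin

Proposition 3 shows that protecting the strongest majorities can force a rule to overrule almost all slightly weaker ones. Protecting those above $1-1/n$, however, costs only a constant factor in the worst case.

**Theorem 2.** *There is a deterministic rule, computable in polynomial time from the marginals $P_{x<y}$, that is Pareto-efficient, satisfies the Condorcet criterion, and has the following properties for every $P$ and every $\delta\in[0,1/2)$.*

- *(a) If $\delta<1/n$, it overrules no $\delta$-pair.*
- *(b) It overrules at most $\delta^2\min\{2000\,n^2,\ 10^6\,\Gamma(P)\}$ of the $\delta$-pairs.*
- *(c) Each alternative lies in at most $80\,\delta n$ overruled $\delta$-pairs.*

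Together with Theorem 1 and $V_I\le2V_C$, this strengthens the optimality theorem for the Borda count as follows.

**Corollary 1.** *Among all Pareto-efficient rules, the least possible values of $V_C$ and $V_I$ are $0$ for $\epsilon>1/2-1/n$, and $\Theta((1/2-\epsilon)^2n^2)$ for $0<\epsilon\le1/2-1/n$. One rule, which is not given $\epsilon$, achieves all of these bounds.*

For example, at $\delta=4/n$ the Borda count can overrule $\Omega(n)$ pairs, while our rule overrules $O(1)$. The dependence on $\Gamma$ is also optimal in order: building the example of Theorem 1 on only $m\ge1/\delta$ alternatives gives $\Gamma\le m^2/2$ and forces $\delta^2m^2/9$ overruled pairs.

The rule repeatedly splits a set of alternatives into an upper and a lower part. Each split thresholds a combination of a shortest-path distance and the Borda score. The distance treats dissents below $1/n$ as zero, which gives (a). The Borda term keeps the members of an overruled pair close together in a typical vote, which gives (c). The choice of thresholds gives (b).

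We do not determine the best constants, and ours are large. If (a), (c) and the dependence on $\Gamma$ are dropped, the bound improves to $2\pi^2\delta^2n^2/(1-\delta)^2$ (Remark 1). We do not claim the monotonicity and consistency properties of the Borda count for our rule.

## Appendix A. Proofs of the Lower Bounds

Put $L=\lceil1/\delta\rceil$ and $\gamma=1/L\le\delta$, so that $3\le L\le n$. Votes are written from top to bottom. Alternatives that are not mentioned fill the unused positions in a fixed order, at the bottom unless positions are specified.

### A.1. Proof of Theorem 1

Let $s=\lfloor n/L\rfloor$. Since $L<3/(2\delta)$, we have $s\ge n/(2L)\ge\delta n/3$. Take disjoint blocks $K_1,\dots,K_L$ of size $s$, and let $P$ be uniform over the $L$ cyclic shifts of $K_1\cdots K_L$. Every pair in $K_i\times K_{i+1}$, with indices modulo $L$, has dissent $\gamma$.

*Part 1.* Fix a ranking and pick one uniformly random member of each block. At least one of the $L$ consecutive pairs picked is overruled. Each pair in $K_i\times K_{i+1}$ is picked with probability $1/s^2$, so at least $s^2$ pairs are overruled.

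Let $a=\lceil s/2\rceil$, and let $z_i$ be the $a$-th highest member of $K_i$. For some $i$, $z_{i+1}$ is above $z_i$. Since $s-a+1\ge a$, there are sets $Y\subseteq K_{i+1}$ and $X\subseteq K_i$ of size $a$ with all of $Y$ above all of $X$. Each member of $X$ lies in at least $a\ge\delta n/6$ overruled pairs.

*Part 2.* Take $X,Y$ as above for the ranking $\sigma_P^*$. Suppose for a contradiction that $V_I<a^2$.

First let $n\ge4$. Then $4a\le n$: this is clear for $s=1$, and otherwise $4a\le2s+2\le3s\le n$. Choose further disjoint sets $W,Z$ of size $a$, and define

- $Q$: weight $\gamma$ on $WYXZ$ and $1-\gamma$ on $XZWY$;
- $Q'$: weight $\gamma$ on $ZYXW$, $1-2\gamma$ on $ZXYW$, and $\gamma$ on $XWZY$.

In both, every pair in $X\times Y$ has dissent $\gamma$, as in $P$. Since $V_I<a^2$, each output places some $y\in Y$ above some $x\in X$.

In $Q$, every vote has $W$ above $Y$ and $X$ above $Z$. Pareto-efficiency therefore puts all of $W$ above all of $Z$. In $Q'$, it likewise puts all of $Z$ above all of $W$. But all $a^2$ pairs in $Z\times W$ have dissent $\gamma$ in both distributions, a contradiction.

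Now let $n=3$. Then $a=1$, $\gamma=1/3$ and $V_I=0$, so $y$ is placed above $x$ whenever a third of the votes say so. Let $z$ be the third alternative. The distribution $\frac13yxz+\frac23xzy$ shows that a third also suffices to place $y$ above $z$. The distribution $\frac13zyx+\frac23xzy$ shows the same for $z$ above $x$. At $\frac13(zxy+xzy+xyz)$ the output is therefore $yzx$, contradicting Pareto-efficiency.

Hence $V_I\ge a^2\ge\delta^2n^2/36$. ∎

### A.2. Proof of Proposition 1

Let $m=L-1<1/\delta\le n/4$, let $a=\lfloor n/(4m)\rfloor\ge n/(8m)$, and put $k=ma$. Take disjoint sets $X_1,Y_1,\dots,X_m,Y_m$ of size $a$, with unions $X$ and $Y$. Define $P$ by two types of vote.

- With probability $1-\gamma$, the groups $X_iY_i$ fill positions $k+1,\dots,3k$, with the groups in uniformly random order.
- With probability $\gamma$, $Y$ fills positions $1,\dots,k$ and $X$ fills positions $3k+1,\dots,4k$.

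Let $\Delta=h(k+1)-h(3k)$, and take $(x,y)\in X_i\times Y_i$, so $d(x,y)=\gamma$. In the first type, the expected score of $x$ exceeds that of $y$ by at most $\Delta/m$, since the drops of $h$ within the $m$ slots sum to at most $\Delta$. In the second type, $y$ leads by more than $\Delta$. As $(1-\gamma)/m=\gamma$, the rule places $y$ above $x$. This overrules $ma^2\ge\delta n^2/64$ pairs.

For $V_I$, let $Q$ use the second type with probability $\gamma$, and the same type with $X$ and $Y$ exchanged otherwise, ordering each of $X$ and $Y$ uniformly at random. The same pairs have dissent $\gamma$, and now $x$ has the higher score.

The upper bound for the Borda count is Lemma 1(ii) below with $K=0$. ∎

### A.3. Proof of Proposition 2

Let $m=4L+1<13/(2\delta)\le n/2$ and $a=\lfloor n/(2m)\rfloor\ge n/(4m)$. Take sets $X_i,Y_i$ of size $a$ as before. With probability $1-\gamma$, list the groups $X_iY_i$ in uniformly random order. Otherwise vote $YX$. Each listed set is ordered uniformly at random.

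Pairs within $X$ and pairs within $Y$ are tied. For a given ranking, count the pairs in $X_i\times Y_j$ with the member of $Y_j$ on top. Let $N$ be the count over $i\ne j$, and $N'$ the count over $i=j$. A Kemeny ranking maximizes $\gamma N-(1-2\gamma)N'$. With $M=m(m-1)a^2$, comparison with the ranking $YX$ gives
$$N\ge M-Lma^2=3M/4.$$

Take $(x,y)\in X_i\times Y_i$ and $(x',y')\in X_j\times Y_j$. If $y$ is above $x'$ and $y'$ is above $x$, then $y$ is above $x$ or $y'$ is above $x'$. Averaging over these choices and summing over $i<j$ gives $N\le M/2+(m-1)N'$.

Thus $N'\ge ma^2/4\ge\delta n^2/416$, and each pair counted by $N'$ has dissent $\gamma$. ∎

### A.4. Proof of Proposition 3

With probability $\gamma$, vote $1,2,\dots,n$. Otherwise choose a uniform residue modulo $L$, cut this list after each entry with that residue, and list the pieces in reverse order.

Then $d(i,i+1)=(1-\gamma)\gamma<\gamma$. For $i<j$ we have $d(j,i)\ge\gamma$, with equality when $j-i\ge L$. The identity overrules only pairs with dissent at least $\gamma$, while every other ranking overrules some $(i,i+1)$. A prudent rule therefore returns the identity, and overrules all $\binom{n-L+1}{2}$ pairs $(j,i)$ with $j-i\ge L$. ∎

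## Appendix B. Proof of Theorem 2

### B.1. Admissible Cuts

Define the normalized Borda score and the expected forward gap by
$$g(x)=-\tfrac1n\,\mathbb E\,\sigma(x)\in[-1,0),\qquad r(x,y)=\mathbb E\,(\sigma(y)-\sigma(x))_+ .$$

**Lemma 1.**
*(i) For $x\neq y$, $g(y)-g(x)\le d(x,y)-1/n$.*
*(ii) Let $K\ge0$, and consider the $\delta$-pairs $(x,y)$ with $g(x)-g(y)\le K\delta$. Each has $r(x,y)\le(K+1)\delta n$. Each alternative is the first member of at most $2(K+1)\delta n/(1-\delta)^2$ of them, and likewise the second member.*

*Proof.* The difference $\sigma(x)-\sigma(y)$ is at most $n-1$ when $y$ is above $x$, and at most $-1$ otherwise. Taking expectations gives (i). Also,
$$r(x,y)=n(g(x)-g(y))+\mathbb E(\sigma(x)-\sigma(y))_+\le(K+1)\delta n.$$

Suppose $x$ is the first member of $p$ such pairs. If $N$ of its partners lie below $x$ in a vote, their distances from $x$ sum to at least $N^2/2$. Since $\mathbb EN\ge(1-\delta)p$, Jensen's inequality gives $(1-\delta)^2p^2/2\le p(K+1)\delta n$. The argument for second members is symmetric. ∎

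Let $\ell(x,y)=d(x,y)$ if $d(x,y)\ge1/n$, and $\ell(x,y)=0$ otherwise. By Lemma 1(i), $g(y)-g(x)\le\ell(x,y)$.

For $\emptyset\ne S\subseteq U\subseteq\mathcal X$, let $D_S(x)$ be the least $\ell$-length of a path within $U$ from $S$ to $x$. Put $u_S=4D_S+g$. Then
$$u_S(y)-u_S(x)\le5\,\ell(x,y)\qquad(x,y\in U).\tag{1}$$

A *cut* $(A,B)$ of $U$ is a partition into nonempty sets, with $A$ to be ranked above $B$. Its *cost* $c_\delta$ is the number of $\delta$-pairs in $B\times A$. It is *admissible* if $A=\{x\in U:u_S(x)>t\}$ for some $S$ and $t$.

A $\delta$-pair $(x,y)\in B\times A$ of an admissible cut has $u_S(x)\le t<u_S(y)$. By (1) and $D_S(y)-D_S(x)\le\delta$, it satisfies
$$d(x,y)\ge\tfrac1n,\qquad u_S(x),u_S(y)\in[t-5\delta,\,t+5\delta],\qquad g(x)-g(y)\le4\delta.\tag{2}$$

If admissible cuts are applied until only singletons remain, each pair is separated by exactly one cut. By (2) and Lemma 1(ii) with $K=4$, **every ranking obtained in this way satisfies (a) and (c)**. It remains to choose the cuts so that (b) holds.

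### B.2. One Threshold for All Margins

We need the one-dimensional Hardy–Littlewood maximal inequality.

**Lemma 2.** *Let $\mu$ be a finite measure on $\mathbb R$ and let $\Lambda>0$. Call $t$ exceptional if $\mu([t-s,t+s])>2\Lambda s$ for some $s>0$. The exceptional points have Lebesgue measure at most $2\mu(\mathbb R)/\Lambda$.*

*Proof.* They lie in the union of the open intervals $J$ with $\mu(J)>\Lambda|J|$. A compact subset of this union is covered by finitely many such intervals. A minimal subcover covers no point more than twice, so its total length is at most $2\mu(\mathbb R)/\Lambda$. ∎

The next lemma is a directed counterpart of the cuts of Abraham et al. (2007). Using a covering argument to find a radius that is regular at every scale is familiar from Bourgain (1999).

**Lemma 3.** *Let $f:U\to\mathbb R$ satisfy $f(y)-f(x)\le d(x,y)$, and let $R=\max f-\min f>0$. Some cut with $A=\{f>t\}$ has $c_\delta\le(2\pi\delta/R)^2|A||B|$ for all $\delta$.*

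*Proof.* Let $m=|U|$, and define $\theta(t)\in[0,\pi/2]$ by $m\sin^2\theta(t)=|\{f\le t\}|$. Let $\mu$ be the measure with distribution function $\theta$, so $\mu(\mathbb R)=\pi/2$.

Apply Lemma 2 with $\Lambda=\pi/R$. The exceptional set has measure at most $R$. It includes an interval to the left of the atom at $\min f$, so some $t\in(\min f,\max f)$ is not exceptional. Fix this $t$ and write $\theta=\theta(t)$.

Clearly $c_0=0$. For $\delta>0$, put $\alpha=\mu([t-\delta,t])$ and $\beta=\mu((t,t+\delta])$, so that $\alpha+\beta\le2\pi\delta/R$. A $\delta$-pair in $B\times A$ has $f(x)\in[t-\delta,t]$ and $f(y)\in(t,t+\delta]$. Therefore
$$c_\delta\le m^2\big(\sin^2\theta-\sin^2(\theta-\alpha)\big)\big(\sin^2(\theta+\beta)-\sin^2\theta\big)=m^2\sin\alpha\,\sin(2\theta-\alpha)\,\sin\beta\,\sin(2\theta+\beta).$$
All four sines are nonnegative, and
$$\sin\beta\,\sin(2\theta-\alpha)+\sin\alpha\,\sin(2\theta+\beta)=\sin2\theta\,\sin(\alpha+\beta).$$
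The AM–GM inequality now gives $c_\delta\le\frac14m^2\sin^2(2\theta)\sin^2(\alpha+\beta)\le|A||B|(\alpha+\beta)^2$. ∎

**Remark 1.** In each current set, choose distinct $w,v$ minimizing $d(w,v)$ and apply Lemma 3 to $f=d(v,\cdot)$. If the set contains any $\delta$-pair, then $R\ge1-\delta$. The products $|A||B|$ sum to $\binom n2$ over the recursion. This proves the bound $2\pi^2\delta^2n^2/(1-\delta)^2$ quoted in Section 4.2.

### B.3. Keeping the Exact Threshold

Call a cycle *short* if its $\ell$-length is below $1/5$.

**Lemma 4.** *If $|U|\ge2$ and $U$ contains no short cycle, some admissible cut has $c_\delta\le1600\,\delta^2|A||B|$ for all $\delta$.*

*Proof.* Choose distinct $w,v\in U$ minimizing $d(w,v)$, and let $S=\{v\}$.

If $\ell(w,v)=0$, then $D_S(w)\ge1/5$ because there is no short cycle, and $g(w)\ge g(v)$. Otherwise $\ell=d$ on $U$, so $D_S(w)=d(v,w)\ge1/2$, while $g(w)-g(v)\ge-1$.

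In both cases $u_S(w)-u_S(v)\ge4/5$. By (1), Lemma 3 applies to $f=u_S/5$ with $R\ge4/25$, and $(25\pi/2)^2<1600$. ∎

When short cycles exist, the functions $u_S$ may have very small range, and Lemma 3 is too weak. The next lemma removes all short cycles with one cut.

**Lemma 5.** *Suppose $U$ contains a short cycle. Then $|U|>4n/5$, and some admissible cut has $c_\delta\le700\,\delta^2n^2$ for all $\delta$ and leaves no short cycle in either part.*

*Proof.* Every cycle has an arc of dissent at least $1/n$, since its $d$-length is at least 1. A cycle with $k$ vertices and $\ell$-length $\lambda$ therefore satisfies
$$\lambda>0,\qquad 1\le(\text{its $d$-length})\le\frac{k-1}{n}+\lambda.\tag{3}$$
In particular, a short cycle has $k-1>4n/5$.

*Step 1: an interval of balanced thresholds.* Let $C=(x_0,\dots,x_{k-1})$ be a cycle in $U$ of minimum $\ell$-length $\lambda<1/5$. By (3), at most $\lambda n$ alternatives lie outside $C$.

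Put $q=\lceil(k-1)/4\rceil>n/5$. The part of $C$ from $x_{q-1}$ to $x_{k-q}$ has $k-2q+1\ge k/2$ arcs. By averaging, we can rotate the labels so that its $\ell$-length is at least $\lambda/2$.

Let $S=\{x_0\}$ and $u=u_S$. Then $D_S(x_i)$ equals the $\ell$-length of $C$ from $x_0$ to $x_i$. Indeed, a shorter path followed by the rest of $C$ would be a closed walk containing a cycle of $\ell$-length below $\lambda$.

Summing $g(y)-g(x)\le\ell(x,y)$ along $C$ shows that $g$ varies by at most $\lambda$ on $C$. Hence
$$u(x_j)-u(x_i)\ge4\cdot\frac\lambda2-\lambda=\lambda\qquad(i<q,\ j\ge k-q).$$
So there is an open interval $I$ of length $\lambda$ in which every threshold leaves at least $q$ alternatives on each side. Both parts then have fewer than $4n/5$ members, and so contain no short cycle.

*Step 2: choosing the threshold.* Let $N(t)$ count the arcs $(x,y)$ of $C$ with $u(x)\le t<u(y)$. By (1), $\int N(t)\,dt\le5\lambda$. Thus $N(t)\ge11$ on a set of measure at most $5\lambda/11$.

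Apply Lemma 2, with $\Lambda=4n$, to the measure with a unit atom at $u(z)$ for each $z\in U\setminus C$. Its exceptional set has measure at most $\lambda/2$. Since $5/11+1/2<1$, some non-exceptional $t\in I$ has $N(t)\le10$. We cut at this $t$.

*Step 3: the cost.* If $\delta<1/n$, then $c_\delta=0$ by (2). If $\delta>1/50$, then $c_\delta\le n^2/4\le700\delta^2n^2$. So assume $1/n\le\delta\le1/50$.

By (2) and Lemma 1(ii), every $\delta$-pair in $B\times A$ has $r(x,y)\le5\delta n$, and each alternative lies in at most $10.5\,\delta n$ of them. At most $40\delta n$ members of $U\setminus C$ have a value of $u$ within $5\delta$ of $t$. Pairs with a member outside $C$ therefore number at most $420\,\delta^2n^2$.

Now let $(x,y)\in B\times A$ be a $\delta$-pair with both members on $C$. By (3), $C$ has $d$-length at most $1+\lambda$. Its part from $y$ to $x$ has $d$-length at least $d(y,x)\ge1-\delta$. Its part from $x$ to $y$, with $p$ arcs say, thus has $d$-length at most $\lambda+\delta\le0.22$.

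With probability at least $0.78$, a vote agrees with all $p$ of these arcs, and then $\sigma(y)-\sigma(x)\ge p$. So $0.78\,p\le r(x,y)\le5\delta n$, which gives $p\le7\delta n$.

This part of $C$ contains an arc counted by $N(t)$, and each arc lies in $p$ subpaths of $C$ with $p$ arcs. Since $\delta n\ge1$, the number of such pairs is at most
$$10\sum_{p\le7\delta n}p\le280\,\delta^2n^2 .$$
Adding the two counts proves the lemma. ∎

Any set $U$ can now be ranked by applying Lemma 5 once, if needed, and then Lemma 4 repeatedly. We call this the *basic procedure*. Its total cost is at most
$$700\,\delta^2\big(\tfrac54|U|\big)^2+1600\,\delta^2\tbinom{|U|}{2}\le2000\,\delta^2|U|^2.\tag{4}$$

### B.4. Sets with Few Contested Pairs

Let $\Gamma_U$ count the contested pairs within $U$.

**Lemma 6.** *Let $m=|U|\ge2$ and $\Gamma_U<m^2/100$. Some admissible cut has $|A||B|\ge m^2/16$ and $c_\delta\le90000\,\delta^2\Gamma_U^2/m^2$ for all $\delta\le1/10$.*

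*Proof.* For $v\in U$, let
$$S_v=\{x\in U:d(v,x)<\tfrac1{10}\},\qquad T_v=\{x\in U:d(v,x)>\tfrac9{10}\},$$
and let $M_v$ be the rest of $U$. Note that $v\in S_v$.

A triple with no contested pair is ordered transitively by its majorities, since cycles have $d$-length at least 1. It contributes to $|S_v||T_v|$ for its middle member $v$. An uncontested pair contributes for its lower member. Hence
$$\sum_v|S_v||T_v|\ge\binom m3+\binom m2-m\Gamma_U\ge\frac{m^3}8-\frac{m^3}{100}.$$

Since $\sum_v|M_v|=2\Gamma_U$, at most $m/5$ alternatives have $|M_v|>10\Gamma_U/m$. They contribute at most $m^3/20$ to the sum. So some $v$ satisfies
$$|S_v||T_v|\ge m^2/16,\qquad|M_v|\le10\Gamma_U/m<m/10.$$
Fix this $v$ and drop the subscripts.

A path from $S$ to $T$ contains a subpath from $S$ to $T$ whose interior lies in $M$. This subpath has $d$-length above $4/5$ by the triangle inequality. If $M$ is empty, it is a single arc, and its $\ell$-length equals its $d$-length. Otherwise the two lengths differ by at most $(|M|+1)/n<1/5$. Thus $D_S>3/5$ on $T$. It follows that $u_S<0$ on $S$ and $u_S>7/5$ on $T$.

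Every $t\in(1/2,9/10)$ therefore separates $S$ from $T$. For $\delta\le1/10$, only members of $M$ have a value of $u_S$ within $5\delta$ of $t$. If $M$ is empty, the cost is zero by (2).

Otherwise apply Lemma 2 with unit atoms at $u_S(z)$, $z\in M$, and $\Lambda=6|M|$. The exceptional set has measure at most $1/3<2/5$, so some such $t$ avoids it. At most $60\delta|M|$ alternatives then lie within $5\delta$ of $t$. By (2), $c_\delta\le(30\delta|M|)^2\le90000\,\delta^2\Gamma_U^2/m^2$. ∎

### B.5. The Rule

Start with $U=\mathcal X$, and stop at singletons.

1. If $\Gamma_U\ge|U|^2/100$, rank $U$ by the basic procedure.
2. Otherwise cut $U$ by Lemma 6 and recurse on both parts.

Finally, if there is a Condorcet winner, move it to the top. This creates no new overruled $\delta$-pair and ensures the Condorcet criterion.

All cuts are admissible, so (a) and (c) hold. Pareto-efficiency is (a) with $\delta=0$.

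For (b), first let $\delta\le1/10$. Following Fox et al. (2010), use the potential
$$\varphi(U)=\Gamma_U-\Gamma_U^2/|U|^2\ge\Gamma_U/2.$$
We show by induction that the total cost within $U$ is at most both $2000\,\delta^2|U|^2$ and $630000\,\delta^2\varphi(U)$. This is trivial for singletons. In case 1 it follows from (4), since $\varphi(U)\ge|U|^2/200$.

In case 2, write $m=|U|$. The cut costs at most $9\delta^2m^2\le144\,\delta^2|A||B|$, which gives the first bound. For the second, let $w=|A|^2+|B|^2$, so $m^2/2\le w\le7m^2/8$, and let $z=\Gamma_A+\Gamma_B\le\Gamma_U$. By Cauchy–Schwarz, and because $z-z^2/w$ increases on $[0,\Gamma_U]$,
$$\varphi(A)+\varphi(B)\le z-\frac{z^2}w\le\Gamma_U-\frac{\Gamma_U^2}w\le\varphi(U)-\frac{\Gamma_U^2}{7m^2}.$$
Since $630000/7=90000$, this decrease pays for the cut.

Now let $\delta>1/10$. The bound $2000\,\delta^2n^2$ is trivial. Every $\delta$-pair is a $\frac1{10}$-pair or is contested, so at most $6301\,\Gamma(P)\le10^6\delta^2\Gamma(P)$ of them are overruled. This proves (b).

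It remains to check the running time. The marginals determine $g$, since $\mathbb E\,\sigma(x)=1+\sum_yd(x,y)$. Each set $S$ used above is a singleton or some $S_v$, so each step has $O(n^2)$ candidate cuts. Distances and short cycles are found by shortest-path computations. The cost $c_\delta$ changes only at the $O(n^2)$ values $d(x,y)$, so the conclusion of each lemma can be tested in polynomial time. At each of the $n-1$ steps, the rule takes the first candidate, in a fixed order, that passes the test. ∎
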